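# A SHORT PROOF OF FINITE TERMINATION FOR THE GRADIENT PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient projection method in a Hilbert space for a convex function with $L$-Lipschitz gradient, assuming that the solution set is weakly sharp with modulus $\alpha$. We show that a step of size $\gamma\le 2/L$ either reaches the solution set or reduces the distance to it by at least $\alpha\gamma$. This gives a short, self-contained proof of both iteration bounds of Matsushita, and a stronger bound that is linear in the initial distance. Matsushita's bound in terms of the objective value requires a feasible initial point, and we show that this hypothesis cannot be dropped.

**Keywords.** Gradient projection method; Finite termination; Weak sharp minima; Nonexpansive mapping.

**2020 Mathematics Subject Classification.** 90C25, 47H09, 47J25.

## 1. INTRODUCTION

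Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:H\to\mathbb R$ be convex and Fréchet differentiable, with $\nabla f$ Lipschitz continuous with constant $L>0$. This paper concerns the problem

$$\text{minimize } f(x)\ \text{ subject to } x\in C. \tag{1.1}$$

Its solution set $S$ is assumed to be nonempty, and its optimal value is written $f^*$. Given $x_0\in H$ and step sizes $\gamma_k>0$, the gradient projection method computes

$$x_k=P_C\big(x_{k-1}-\gamma_k\nabla f(x_{k-1})\big),\qquad k=1,2,\dots. \tag{1.2}$$

Polyak [14] showed that this method is finite at a sharp minimum. Weak sharpness, which allows several solutions, was developed by Ferris [5] and Burke and Ferris [4], and for variational inequalities by Marcotte and Zhu [8]. Under weak sharpness, Matsushita and Xu [10] proved finite termination in Hilbert spaces for inverse strongly monotone mappings. Al-Homidan, Ansari and Nguyen [1] bounded the number of iterations for Lipschitz continuous mappings that are both monotone and strongly pseudomonotone. For problem (1.1), Matsushita [9, Theorem 3.1] obtained two bounds without strong pseudomonotonicity. They are restated in Corollary 3.1 below.

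The proofs in [1, 9] have two stages. A sufficiently short step is shown to end in $S$, and an estimate of $\sum_k\|x_k-x_{k-1}\|^2$ then limits the number of long steps. In [9] the second stage is carried out separately for each bound.

We replace both stages by one inequality. If $S$ is weakly sharp with modulus $\alpha$, $\gamma_k\le 2/L$ and $x_k\notin S$, then

$$\operatorname{dist}(x_k,S)\le \operatorname{dist}(x_{k-1},S)-\alpha\gamma_k. \tag{1.3}$$

It is obtained by taking the inner product of a four-term identity with one unit vector. Both bounds of [9] follow by summing it.

Several related results should be credited. An additive decrease of the distance, as in (1.3), is known for the proximal point method; see Pătraşcu and Irofti [13]. For the proximal gradient method, Garrigos, Rosasco and Villa [6] derive finite termination from a Łojasiewicz inequality, and Pătraşcu [12] proves finite convergence to sharp minima in the presence of noise. We have not compared our estimate with those of [12], and we claim no priority for its linear order. Our contribution is the direct proof of (1.3) for all step sizes up to $2/L$, and the resulting proof of the theorem of [9].

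Section 2 proves the two classical lemmas that we need. Section 3 contains (1.3) and the iteration bounds, and Section 4 concludes.

## 2. PRELIMINARIES

We write $\mathbb N=\{1,2,\dots\}$, and $B(0,\alpha)$ for the closed ball of radius $\alpha$ about the origin. For a nonempty closed convex set $D\subset H$, the metric projection $P_D$ is characterized as follows [3, Theorem 3.14]: for $u\in D$,

$$u=P_D(x)\iff \langle x-u,z-u\rangle\le0\quad(\forall z\in D). \tag{2.1}$$

The set $S$ is closed and convex. Differentiating $f$ along segments in $C$ gives

$$\langle\nabla f(q),z-q\rangle\ge0\quad(\forall q\in S,\ \forall z\in C). \tag{2.2}$$

By (2.1) and (2.2), $P_C(q-\gamma\nabla f(q))=q$ for $q\in S$ and $\gamma>0$. Hence the sequence (1.2) is constant once it enters $S$. We say that it *terminates in at most $n$ iterations* if $x_n\in S$.

For $p\in S$ and $K\subset H$, put

$$T_C(p)=\operatorname{cl}\bigcup_{\lambda>0}\frac{C-p}{\lambda},\qquad N_S(p)=\{v:\langle v,z-p\rangle\le0\ \ (\forall z\in S)\},$$

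$$K^\circ=\{v:\langle v,z\rangle\le0\ \ (\forall z\in K)\}.$$

As in [1, 9], the modulus of a weakly sharp solution set $S$ is a constant $\alpha>0$ such that

$$B(0,\alpha)\subset\nabla f(p)+\big(T_C(p)\cap N_S(p)\big)^\circ\quad(\forall p\in S). \tag{2.3}$$

This inclusion is the only property of weak sharpness that we use.

Part (i) of the first lemma is a form of the Baillon–Haddad theorem [2], and part (ii) is due to Mangasarian [7]. We include the textbook argument (cf. [11, Theorem 2.1.5]), which gives both at once.

**Lemma 2.1.**

(i) *For $\gamma\in(0,2/L]$, the mapping $I-\gamma\nabla f$ is nonexpansive.*

(ii) *$\nabla f$ is constant on $S$.*

*Proof.* Let $x,y\in H$, $w=\nabla f(x)-\nabla f(y)$ and $z=x-w/L$. We have

$$f(y)+\langle\nabla f(y),z-y\rangle\le f(z)\le f(x)+\langle\nabla f(x),z-x\rangle+\frac L2\|z-x\|^2.$$

The left inequality is convexity, and the right one follows by integrating the Lipschitz gradient along $[x,z]$. Substituting for $z$ gives

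$$\frac1{2L}\|w\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle. \tag{2.4}$$

If $x,y\in S$, the right-hand side is nonpositive by (2.2), which proves (ii). For arbitrary $x,y$, adding (2.4) to its copy with $x$ and $y$ exchanged gives $\|w\|^2\le L\langle w,x-y\rangle$. Hence

$$\|x-y-\gamma w\|^2\le\|x-y\|^2-\gamma\Big(\frac2L-\gamma\Big)\|w\|^2\le\|x-y\|^2,$$

which proves (i). □

The second lemma is the usual way of applying (2.3) (cf. [1, 8]).

**Lemma 2.2.** *Suppose that (2.3) holds. Let $y\in C\setminus S$, $p=P_S(y)$ and $e=(y-p)/\|y-p\|$. Then $\langle\nabla f(p),e\rangle\ge\alpha$.*

*Proof.* We have $e\in T_C(p)$ by definition and $e\in N_S(p)$ by (2.1). Since $\alpha e\in B(0,\alpha)$, (2.3) gives $\langle\alpha e-\nabla f(p),e\rangle\le0$. □

## 3. FINITE TERMINATION OF THE GRADIENT PROJECTION METHOD

Throughout this section, $H$, $C$ and $f$ are as in Section 1, and $S$ is weakly sharp with modulus $\alpha>0$. We begin with the one-step inequality.

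**Lemma 3.1.** *Let $x\in H$, $\gamma\in(0,2/L]$ and $y=P_C(x-\gamma\nabla f(x))$. If $y\notin S$, then*

$$\operatorname{dist}(y,S)+\alpha\gamma\le\operatorname{dist}(x,S).$$

*Proof.* Put $G=I-\gamma\nabla f$, $p=P_S(y)$, $q=P_S(x)$ and $e=(y-p)/\|y-p\|$. Since $\nabla f(q)=\nabla f(p)$,

$$G(x)-G(q)=\big(G(x)-y\big)+(y-p)+(p-q)+\gamma\nabla f(p).$$

Take the inner product with $e$. On the right-hand side:

- $\langle G(x)-y,e\rangle\ge0$ by (2.1), since $y=P_C(G(x))$ and $p\in C$;
- $\langle y-p,e\rangle=\operatorname{dist}(y,S)$;
- $\langle p-q,e\rangle\ge0$ by (2.1), since $p=P_S(y)$ and $q\in S$;
- $\gamma\langle\nabla f(p),e\rangle\ge\alpha\gamma$ by Lemma 2.2.

Since $G$ is nonexpansive, the left-hand side is at most $\|x-q\|=\operatorname{dist}(x,S)$. □

Summing this inequality gives our main result.

**Theorem 3.1.** *Let $\{x_k\}$ be generated by (1.2) with $x_0\in H$ and $\{\gamma_k\}\subset(0,2/L]$. If $k\in\mathbb N$ and $x_k\notin S$, then*

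$$\operatorname{dist}(x_k,S)+\alpha\sum_{j=1}^k\gamma_j\le\operatorname{dist}(x_0,S). \tag{3.1}$$

*In particular, if $\gamma_k\ge\varepsilon>0$ for all $k$, then $\{x_k\}$ terminates in at most $l+1$ iterations, where $l$ is a nonnegative integer with*

$$l\le\frac{\operatorname{dist}(x_0,S)}{\alpha\varepsilon}. \tag{3.2}$$

*Proof.* If $x_k\notin S$, then none of $x_1,\dots,x_k$ lies in $S$. Adding the inequalities of Lemma 3.1 for these $k$ steps gives (3.1). Now let $l$ be the integer part of $\operatorname{dist}(x_0,S)/(\alpha\varepsilon)$. Then (3.1) fails for $k=l+1$, so $x_{l+1}\in S$. □

The theorem of [9] is an immediate consequence.

**Corollary 3.1** ([9, Theorem 3.1]). *Let $\{x_k\}$ be generated by (1.2), and let $\varepsilon>0$.*

(1) *If $x_0\in C$ and $\{\gamma_k\}\subset(\varepsilon,2/L-\varepsilon)$, then $\{x_k\}$ terminates in at most $l+1$ iterations with*

$$l\le\frac{f(x_0)-f^*}{\alpha^2\varepsilon}\le\frac{18(2-\varepsilon L)}{\alpha^2\varepsilon^3L^2}\big(f(x_0)-f^*\big). \tag{3.3}$$

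(2) *If $x_0\in H$ and $\{\gamma_k\}\subset(\varepsilon,1/L-\varepsilon)$, then $\{x_k\}$ terminates in at most $l+1$ iterations with*

$$l\le\frac{\operatorname{dist}(x_0,S)^2}{\alpha^2\varepsilon^2}\le\frac{4(1-\varepsilon L)}{\alpha^2\varepsilon^3L}\operatorname{dist}(x_0,S)^2. \tag{3.4}$$

*Proof.* Take $l$ from Theorem 3.1.

(1) Let $p=P_S(x_0)$. Convexity and Lemma 2.2 give

$$f(x_0)-f^*\ge\langle\nabla f(p),x_0-p\rangle\ge\alpha\operatorname{dist}(x_0,S),$$

the case $x_0\in S$ being trivial. With (3.2), this is the first inequality in (3.3). The step size interval is nonempty, so $\varepsilon L<1$. Hence $18(2-\varepsilon L)\ge(\varepsilon L)^2$, which gives the second inequality.

(2) Since $l$ is an integer, $l\le l^2$, so squaring (3.2) gives the first inequality in (3.4). Here $\varepsilon L<1/2$. Hence $4(1-\varepsilon L)\ge\varepsilon L$, which gives the second inequality. □

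**Remark 3.1.** The hypothesis $x_0\in C$ in part (1) is not written in [9]. The proof there uses it, in applying [9, Lemma 3.1] with $x=x_0$, and the statement is false without it. To see this, take

$$H=\mathbb R^2,\qquad C=[0,\infty)^2,\qquad f(s,t)=s+t+\tfrac14(s+t)^2.$$

Then $L=1$, $f^*=0$, and $S=\{0\}$ is weakly sharp with modulus $1$. Let $\gamma_k=1$, $\varepsilon=1/4$ and $x_0=(-2,2)$. Since $f(x_0)=f^*$, either bound in (3.3) would force $x_1\in S$, whereas $x_1=(0,1)$.

An infeasible initial point is nevertheless covered by (3.2). One may also apply part (1) starting from $x_1\in C$, at the cost of one more iteration.

**Remark 3.2.** Estimate (3.1) cannot be improved. For $H=\mathbb R$, $C=[0,\infty)$, $f(x)=\alpha x$ and $x_0>0$, the set $S=\{0\}$ has modulus $\alpha$, and

$$x_k=\max\Big\{x_0-\alpha\sum_{j=1}^k\gamma_j,\ 0\Big\}.$$

Thus (3.1) is an equality whenever $x_k\notin S$.

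## 4. CONCLUSIONS

For problem (1.1) with a weakly sharp solution set, each gradient projection step of size $\gamma\le2/L$ either ends at a solution or reduces the distance to the solution set by at least $\alpha\gamma$. This single fact yields both bounds of [9], the first for feasible initial points, where it is valid. The argument needs no prior convergence theorem and no estimate of the step lengths $\|x_k-x_{k-1}\|$. It also lowers the dependence on $\varepsilon$ from $\varepsilon^{-3}$ to $\varepsilon^{-1}$, and admits step sizes up to and including $2/L$.
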